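# Bounding the gap between factored energy and likelihood for Gaussian trait models on phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation fits trait models on a phylogenetic network by maximizing the factored energy of a cluster graph in place of the log-likelihood. Teo and Ané proved that the gap between these objectives is constant under homogeneous Brownian motion, if the cluster graph can be calibrated. We treat all nondegenerate linear Gaussian models, with no calibration hypothesis. When the local covariances change by factors between $a$ and $b$, the gap changes by at most $\frac r2\log(b/a)$, where $r$ is at most the number of hybrid nodes times the number of traits. The constant is optimal, and the case $a=b$ contains the earlier theorem. We also characterize when the gap is constant under within-species variation, Ornstein–Uhlenbeck regimes and missing data. Finally, for regular models with $\nu$ observed values, the two estimators of the variance parameters differ by $O(r/\nu)$, and this rate is attained.

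**Index Terms:** linear Gaussian, admixture graph, belief propagation, cluster graph, factored energy, Bethe approximation

## I. Motivation

Loopy belief propagation (LBP) replaces the log-likelihood (LL) of a trait model by a cheaper objective, the factored energy (FE). For estimation, what matters is how the *gap* $\Delta=\mathrm{FE}-\mathrm{LL}$ varies with the parameters. Teo and Ané [1, Thm. 1] showed that it is constant for homogeneous Brownian motion (BM) with complete data on a bicombining network, provided that the cluster graph can be calibrated. Maximum factored energy (MFE) and maximum likelihood (ML) estimates then coincide. That model has closed-form estimates, however. The models that need numerical optimization, such as those with several rates or with selection, are not covered.

Gaussian LBP has been studied closely at fixed parameter values. Its means are exact at calibration [3]. For walk-summable pairwise models, Johnson, Chernyak and Chertkov [4] expressed its determinant estimate through closed walks on the universal cover, and bounded the error per variable using the girth and the coupling strength. Related identities hold for periodic operators on trees [5], and Watanabe [6] used such operators to study existence and uniqueness of fixed points in scalar and block models. Du et al. [7] proved convergence of message precisions under proper priors and rank conditions. For discrete models, there are topological bounds on the Bethe partition function [8] and known failures of Bethe-based learning [9].

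Our objective is to compare the FE and LL surfaces across parameter space, with no weak-coupling assumption. Theorem 1 is an optimal inequality whose zero case contains [1, Thm. 1]. Theorems 2–4 determine how far exact parallelism extends, and Theorem 5 gives the resulting estimation error. All rest on Proposition 1, which adapts the covering approach of [3]–[6] to directed models on cluster graphs.

## II. Background

We follow the framework of [1], [2].

### A. Gaussian trait models

Let $N=(V,E)$ be a rooted phylogenetic network with root $\rho$ and $h$ hybrid nodes, which may have any number of parents. Write $N^\circ$ for $N$ with its root deleted.

**Definition 2.1** (Linear Gaussian model). Each node carries a trait $X_v\in\mathbb R^p$. The root state $X_\rho=\mu$ is fixed, and for $v\ne\rho$,
$$X_v\mid X_{\mathrm{pa}(v)}\sim\mathcal N\Big(\sum_{u\in \mathrm{pa}(v)}q_{vu}X_u+\omega_v,\ \mathbf V_v\Big),\qquad \mathbf V_v\succ0 .$$
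This conditional density is the factor $\phi_v$. At each leaf we observe a subset of the $p$ traits, called its *pattern*. The data are *complete* if every pattern is full.

We stack the observed coordinates in $Y\in\mathbb R^\nu$ and the other non-root coordinates in $x\in\mathbb R^d$. Put $Q=(q_{vu})_{v,u\neq\rho}$ and $\mathbf V=\mathrm{diag}(\mathbf V_v)$. The joint precision is $\Lambda=(I-Q)^\top\mathbf V^{-1}(I-Q)$. If $B$ consists of the columns of $I-Q$ indexed by $x$, then
$$K=\Lambda_{xx}=B^\top\mathbf V^{-1}B,\qquad \Omega=(\Lambda^{-1})_{YY} \tag{1}$$
are the precision of $x$ given $Y$ and the covariance of $Y$.

In the named models below, a hybrid takes the average of the values at the ends of its parent edges, with inheritance weights $\gamma>0$ [10]. For homogeneous BM this gives $q_{vu}=\gamma_{vu}I$ and $\mathbf V_v=\ell_v\Sigma$, where $\gamma_{vu}=1$ on tree edges and $\ell_v>0$ is determined by the edge lengths and weights.

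A *change of coordinates* replaces each $X_v$ by $G_vX_v$, with $G_v$ invertible. We require the observed coordinates of $G_vX_v$ to depend only on those of $X_v$. It sends $q_{vu}$ to $G_vq_{vu}G_u^{-1}$ and $\mathbf V_v$ to $G_v\mathbf V_vG_v^\top$.

### B. Cluster graphs

**Definition 2.2** (Cluster graph). A cluster graph $\mathcal U$ has sets of nodes $\mathcal C_i$ as its vertices. Each edge $e=\{i,j\}$ is labeled by a sepset $\mathcal S_e\subseteq\mathcal C_i\cap\mathcal C_j$. Each factor $\phi_v$ is assigned to a cluster $\alpha(v)$ containing $v$ and its parents. For each $v$, the clusters and edges containing $v$ form a tree $\mathcal U_v$.

Since the root is fixed, we delete it from all labels and drop any cluster or edge that becomes empty. This does not affect the FE, but may disconnect $\mathcal U$. A *clique tree* is an acyclic cluster graph. We write $k$ for the maximum cluster size and $k^*$ for its minimum over clique trees, both counted without the root.

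### C. Calibration and the factored energy

Let $\psi_i=\prod_{\alpha(v)=i}\phi_v$, evaluated at the data.

**Definition 2.3** (Calibration). A calibration consists of nondegenerate Gaussian densities $\beta_i,\beta_e$ on the unobserved coordinates of the clusters and sepsets, such that:

- **(C1)** For $e=\{i,j\}$, $\beta_e$ is a marginal of both $\beta_i$ and $\beta_j$.
- **(C2)** There are log-quadratic functions $m_{i\to j}$ on the sepsets, not necessarily integrable, with $\beta_i\propto\psi_i\prod_jm_{j\to i}$ and $\beta_e\propto m_{i\to j}m_{j\to i}$.

Its factored energy is
$$\mathrm{FE}=\sum_i\mathrm E_{\beta_i}(\log\psi_i)+\sum_i\mathrm H(\beta_i)-\sum_e\mathrm H(\beta_e), \tag{2}$$
where $\mathrm H$ denotes entropy.

Condition (C2) holds when LBP starts and is preserved by belief updates. It is also preserved by regularization that multiplies a cluster belief and an adjacent edge belief by the same log-quadratic function.

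## III. Methods

### A. Counting loops

Let $d_e$ be the number of unobserved coordinates in $\mathcal S_e$. Define
$$c=\min_T\sum_{e\notin T}d_e,\qquad r=\min\{c,\ hp,\ \nu\},$$
where $T$ ranges over maximal spanning forests of $\mathcal U$. We fix a minimizing $T$, which can be found by Kruskal's algorithm. A clique tree has $c=r=0$.

### B. Unrolling the model

Let $\Gamma$ be the free group with one generator for each edge outside $T$. Label the directed edges of $\mathcal U$ by $g_{ij}=g_{ji}^{-1}$, using these generators outside $T$ and $1$ on $T$. The graph $\widetilde{\mathcal U}$ has vertices $(i,g)$ for $g\in\Gamma$, with $(i,g)$ joined to $(j,gg_{ij})$. It is a forest, whose components are universal covers of those of $\mathcal U$.

Each tree $\mathcal U_v$ lifts to disjoint copies of itself. We call $(v,g)$ the copy through $(\alpha(v),g)$, and regard it as a variable belonging to the clusters and sepsets on that copy.

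For an edge $(u,v)$ of $N^\circ$, let $g_{vu}$ be the product of the labels along the path in $\mathcal U_u$ from $\alpha(v)$ to $\alpha(u)$. Then $(\alpha(v),g)$ contains both $(v,g)$ and $(u,gg_{vu})$. On $\ell^2(\Gamma)$, set $(U_gf)(g')=f(g'g)$, and define
$$\widetilde Q_{vu}=q_{vu}\otimes U_{g_{vu}},\qquad\widetilde{\mathbf V}=\mathbf V\otimes I .$$
Define $\widetilde\Lambda,\widetilde B,\widetilde K,\widetilde\Omega$ from these as in Section II-A. Since $N$ is acyclic, $\widetilde Q$ is nilpotent. Hence $\widetilde\Lambda$, $\widetilde K$ and $\widetilde\Omega$ are bounded positive operators with bounded inverses.

These operators commute with left translations by $\Gamma$. For any such operator $A$, let $\tau(A)$ be the trace of its diagonal block at $1\in\Gamma$. We use the following standard facts [11], [12, Sec. 3.2].

- $\tau(AA')=\tau(A'A)$.
- Along a smooth path of positive invertible operators, $\frac{d}{dt}\tau(\log A)=\tau(A^{-1}\dot A)$.
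- The Fuglede–Kadison determinant $\mathrm{Det}\,A=\exp\frac12\tau(\log A^*A)$ is multiplicative on invertible operators and invariant under adjoints. For a block triangular operator with invertible diagonal blocks, it is the product of their determinants.

**Proposition 1.** For every linear Gaussian model, every cluster graph has exactly one calibration. Its gap is
$$\Delta=\tfrac12\big(\log\det K-\tau(\log\widetilde K)\big)=\tfrac12\big(\log\det\Omega-\tau(\log\widetilde\Omega)\big). \tag{3}$$
In particular, $\Delta$ does not depend on the observed values, on $\mu$ or on the $\omega_v$. It is invariant under changes of coordinates.

*Proof.* See Appendix A. ∎

For any elements $s_v\in\Gamma$, replacing $g_{vu}$ by $s_vg_{vu}s_u^{-1}$ only renames the copies and leaves (3) unchanged. We call this *relabeling*.

### C. Two small networks

If $\mathcal U$ has one cycle, then $\Gamma=\mathbb Z$. The Fourier transform replaces the generating shift by $z=e^{i\varphi}$, so
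$$2\Delta=\log\det\Omega(1)-\frac1{2\pi}\int_0^{2\pi}\log\det\Omega(e^{i\varphi})\,d\varphi, \tag{4}$$
and likewise with $K$. If $\det\Omega(e^{i\varphi})=D_+\cos^2(\varphi/2)+D_-\sin^2(\varphi/2)$, Jensen's formula gives
$$\Delta=\log\frac{2\sqrt{D_+}}{\sqrt{D_+}+\sqrt{D_-}} .$$

Both examples use univariate BM, with rate $s$ on edges leaving the root and rate $t$ elsewhere. Inheritance weights are $1/2$, and $\chi=\sqrt{t/(s+t)}$.

The *diamond* has unit-length edges $\rho u$, $uv_1$, $uv_2$, $v_1y$, $v_2y$. Its cluster graph is the triangle on $\{u,v_1\}$, $\{u,v_2\}$, $\{v_1,v_2,y\}$, with singleton sepsets. Here $\Omega(e^{i\varphi})=s\cos^2(\varphi/2)+t$, so
$$\Delta_{\rm diamond}=\log\frac2{1+\chi}. \tag{5}$$

The *crown* has edges $\rho u_1,\rho u_2$ of length 1 and four edges $u_iy_j$ of length 2, for $i,j\in\{1,2\}$. Its cluster graph is the cycle $\{u_1\}$, $\{u_1,u_2,y_1\}$, $\{u_2\}$, $\{u_1,u_2,y_2\}$. Here
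$$\Omega(z)=\begin{pmatrix}s/2+t&s(1+\bar z)/4\\ s(1+z)/4&s/2+t\end{pmatrix},\qquad \Delta_{\rm crown}=\log\frac{4\chi}{(1+\chi)^2}, \tag{6}$$
because $D_+=t(s+t)$ and $D_-=(s/2+t)^2$.

Both examples have $c=r=1$. We allow hybrid leaves for brevity. By continuity of (3), each is a limit of hybrid nodes with a short pendant edge.

## IV. Results

### A. Variation and size of the gap

**Theorem 1.** Fix a network, the patterns at its leaves and a cluster graph.

**(a)** Let $\theta,\theta'$ be linear Gaussian models. Suppose that, after a change of coordinates, they have the same matrix $Q$ and
$$a\mathbf V_v\preceq\mathbf V'_v\preceq b\mathbf V_v\qquad\text{for all }v\neq\rho,$$
where $0<a\le b$. Then
$$|\Delta(\theta')-\Delta(\theta)|\le\frac r2\log\frac ba. \tag{7}$$

**(b)** Every linear Gaussian model satisfies $\mathrm{FE}\le\mathrm{LL}+c\log2$.

The constants $r/2$ and $c\log 2$ are optimal for every $p$ and every value of $r$ or $c$ that is a multiple of $p$, already for BM with two rates. The gap can be unbounded below on a fixed network and cluster graph.

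*Proof.* See Appendix B. ∎

For homogeneous BM with complete data, $G_v=\Sigma^{1/2}\Sigma'^{-1/2}$ carries the rate $\Sigma'$ to $\Sigma$ and fixes $Q$. Thus (7) applies with $a=b=1$. This recovers [1, Thm. 1] without its calibration and bicombining hypotheses. Other models are covered as follows.

- *Several rates.* If regime $j$ has rate $\sigma_j^2\Sigma$, the gap is within $\frac r2\log(\max_j\sigma_j^2/\min_j\sigma_j^2)$ of its homogeneous value.
- *Missing data.* Diagonal $G_v$ are allowed for all patterns. Under homogeneous BM, $|\Delta(\Sigma)-\Delta(I)|$ is therefore at most $r/2$ times the log condition number of the trait correlation matrix.
- *Selection.* Suppose that nodes have times $t_v\in[0,H]$ whose differences are the edge lengths. The change $G_v=e^{\lambda t_v}I$ turns an Ornstein–Uhlenbeck (OU) process of scalar strength $\lambda$ into BM with rate $e^{2\lambda t}\Sigma$ at time $t$, up to a trend. Hence $|\Delta(\lambda)-\Delta(\lambda')|\le rH|\lambda-\lambda'|$.

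### B. When the surfaces are parallel

We first add one parameter to homogeneous BM. Fix weights $w_y>0$, and at each leaf set
$$\mathbf V_y=(\ell_y+\lambda w_y)\Sigma,\qquad\lambda>0. \tag{8}$$
This models within-species variation. For suitable weights it is a reparametrization of Pagel's transformation.

**Theorem 2.** For any network with complete data and any cluster graph $\mathcal U$, exactly one of the following holds.

1. $\mathrm{FE}=\mathrm{LL}$ for every linear Gaussian model, and there is a clique tree each of whose clusters is contained in a cluster of $\mathcal U$.
2. Under (8), $\Delta$ is a nonconstant analytic function of $\lambda$.

*Proof.* See Appendix C.1. ∎

Thus this single parameter destroys parallelism on *every* cluster graph with $k<k^*$, whatever the network and its edge lengths.

Next, consider the OU model with $J$ regimes. Regime $j$ has an optimum, a real $p\times p$ selection matrix $A_j$ and a rate $\Sigma_j\succ0$. An edge of length $t>0$ in that regime has
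$$q_j(t)=e^{-tA_j},\qquad \mathbf V_j(t)=\int_0^te^{-sA_j}\Sigma_je^{-sA_j^\top}ds .$$

**Theorem 3.** For two parameter values $\theta,\theta'$ of this model, with complete data, the following are equivalent.

1. $\Delta(\theta)=\Delta(\theta')$ for all networks, assignments of regimes to edges, and cluster graphs.
2. The same holds for networks with a single hybrid node, which has two parents.
3. There is an invertible $G$ with $A_j'=GA_jG^{-1}$ and $\Sigma_j'=G\Sigma_jG^\top$ for all $j$.

*Proof.* See Appendix C.2. ∎

So the symmetry behind [1, Thm. 1] is the only one that works on all networks. In particular, no ratio of rates and no eigenvalue of a selection matrix can be left free.

**Theorem 4.** Let $\mathcal O$ be a family of patterns. Under homogeneous BM, $\Delta$ is constant in $(\mu,\Sigma)$ for all networks, cluster graphs and leaf patterns taken from $\mathcal O$ if and only if $\mathcal O$ is totally ordered by inclusion.

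*Proof.* See Appendix C.3. ∎

### C. Parameter estimation

Consider a sequence of networks and cluster graphs with $\nu\to\infty$. Suppose that $Q$ is known and that $\mathbf V_v=\mathbf V_v(\eta)$. The parameter $\eta$ lies in a fixed compact convex set $\Theta$, with true value $\eta_0$ in its interior. The mean of $Y$ ranges over a linear space of bounded dimension that does not depend on $\eta$. We assume that, for fixed $M,\kappa>0$:

- **(R1)** Each $\mathbf V_v$ is $C^3$, and $-M\mathbf V_v\preceq\partial\mathbf V_v\preceq M\mathbf V_v$ for all partial derivatives $\partial$ of orders 1 to 3.
- **(R2)** The divergence $\mathrm{KL}(\eta)=\mathrm{KL}\big(\mathcal N(0,\Omega(\eta_0))\,\|\,\mathcal N(0,\Omega(\eta))\big)$ is at least $\kappa\nu\|\eta-\eta_0\|^2$.

These smoothness and identifiability conditions do not involve the cluster graph. Let $\mathcal L(\eta)$ be the LL maximized over the mean.

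**Theorem 5.** Under (R1) and (R2), $\hat\eta_{\rm ML}$ is consistent. There is a constant $C$ such that, with probability tending to one,
$$\|\hat\eta_{\rm MFE}-\hat\eta_{\rm ML}\|\le C\frac r\nu,\qquad \mathcal L(\hat\eta_{\rm ML})-\mathcal L(\hat\eta_{\rm MFE})\le C\frac{r^2}\nu .$$
For any sequence of integers $1\le r\le\nu/4$, there are univariate two-rate BM models satisfying (R1) and (R2) for which the reverse inequalities also hold, with another positive constant.

*Proof.* See Appendix D. ∎

Hence MFE estimation is consistent when $r=o(\nu)$. It agrees with ML on the scale $\nu^{-1/2}$ when $r=o(\sqrt\nu)$. Neither condition can be weakened in general. Since $r\le hp$, a network with $hp=o(\sqrt\nu)$ has both guarantees on every cluster graph.

## V. Discussion

### A. The calibration threshold

On their most complex network, Teo and Ané observed divergence for $k<10$ and suggested that calibration might require clusters of about that size [1, Sec. V-A]. By Proposition 1, a calibration exists for every $k$. The observed threshold therefore concerns the iteration or its numerical implementation. Our results describe the calibrated FE, and we do not prove that a particular schedule reaches it.

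### B. Choosing and correcting a cluster graph

Cost is governed by $k$, whereas our error bounds are governed by $c$ and $r$. This suggests minimizing $c$ among cluster graphs with a given $k$.

When $r$ is comparable to $\nu$, MFE estimation can be inconsistent. Even then, Proposition 1 shows that $e^{\rm FE}$ is the density of $Y$ up to a factor that depends only on the parameters. Traits are easy to simulate, so standard methods for unnormalized likelihoods apply. For example, the exchange algorithm [15], run with the calibrated FE, targets the exact posterior.

### C. Future work

1. Inequality (7) does not cover changes in $Q$ that no change of coordinates removes, such as general changes in inheritance weights. What is the best bound for these?
2. We assumed $\mathbf V_v\succ0$. Does the second expression in (3) remain valid with deterministic factors?
3. By (5) and (6), the gap can have either sign under BM. Which classes of networks force one sign?

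## Appendix A. Calibration and the gap formula

We prove Proposition 1. Vectors and matrices on clusters or sepsets are padded with zeros where needed. Let $B_v$ be block row $v$ of $B$. The precision of $\psi_i$ is $K_i=\sum_{\alpha(v)=i}B_v^\top\mathbf V_v^{-1}B_v\succeq0$. By construction,
$$\langle x,\widetilde Kx\rangle=\sum_{(i,g)}x_{(i,g)}^\top K_i\,x_{(i,g)}, \tag{9}$$
where $x_{(i,g)}$ collects the unobserved coordinates in cluster $(i,g)$.

### 1. Identities for any calibration

Let $R_i,R_e$ be the belief covariances and $M_{i\to j}$ the message precisions. By (C2),
$$R_i^{-1}=K_i+\sum_jM_{j\to i},\qquad R_e^{-1}=M_{i\to j}+M_{j\to i}. \tag{10}$$
Let $H_i,H_e$ be symmetric matrices such that each $H_e$ is the sepset block of the matrices at both ends of $e$. The message terms then cancel in
$$\sum_i\mathrm{tr}(R_i^{-1}H_i)-\sum_e\mathrm{tr}(R_e^{-1}H_e)=\sum_i\mathrm{tr}(K_iH_i). \tag{11}$$
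Each $\mathcal U_v$ has one more vertex than it has edges. Taking $H=R$ therefore gives
$$\sum_i\mathrm{tr}(K_iR_i)=d. \tag{12}$$

Write $\psi_i\prod_jm_{j\to i}=z_i\beta_i$ and $m_{i\to j}m_{j\to i}=z_e\beta_e$. When these are substituted in (2), the expected log-messages cancel by (C1). This leaves $\mathrm{FE}=\sum_i\log z_i-\sum_e\log z_e$, so the joint density is
$$p_\theta(x,Y)=e^{\rm FE}\,\frac{\prod_i\beta_i}{\prod_e\beta_e}. \tag{13}$$

Since each $\mathcal U_v$ is connected, the belief means are restrictions of a single vector. The gradient of (13) vanishes at that vector, so it is $\hat x=\mathrm E(x\mid Y)$, as in [3]. Also $p_\theta(\hat x,Y)=e^{\rm LL}\det(K/2\pi)^{1/2}$. Evaluating (13) at $\hat x$ gives
$$2\Delta=\log\det K-\Phi,\qquad\Phi=\sum_e\log\det R_e-\sum_i\log\det R_i. \tag{14}$$

### 2. Existence

Let $R_i,R_e$ be the blocks of $\widetilde K^{-1}$ on a lift of cluster $i$ or sepset $e$. They are positive definite and independent of the lift. Each $R_e$ is a block of both neighboring cluster matrices.

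For a lift of the edge $\{i,j\}$, restrict the sum (9) to the branch on the side of $i$. Define $z^\top M_{i\to j}z$ as the infimum of this sum over square-summable $x$ whose value on the sepset is $z$. This is a nonnegative quadratic form in $z$.

For any finite set $F$ of coordinates, the Schur complement formula gives
$$z^\top\big[(\widetilde K^{-1})_{FF}\big]^{-1}z=\min\{\langle x,\widetilde Kx\rangle:x_F=z\}.$$
Take $F$ to be a lifted cluster or sepset. Each variable occupies a subtree of the forest $\widetilde{\mathcal U}$. So the branches at $F$ have disjoint sets of free variables, and each meets $F$ only in its sepset. Other components contribute zero to the minimum. Minimizing branch by branch gives (10).

It remains to choose the linear terms. Put $b_i=\nabla\log\psi_i(\hat x)$, so that $\sum_{i\in\mathcal U_v}b_{i,v}=0$ for each $v$. For $v$ in the sepset of $\{i,j\}$, let $b_{i\to j,v}$ be the sum of $b_{l,v}$ over the clusters $l$ on the side of $i$ in $\mathcal U_v$. Then
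$$b_{i\to j}+b_{j\to i}=0,\qquad b_i+\sum_jb_{j\to i}=0 .$$
The messages
$$m_{i\to j}(x)=\exp\big(b_{i\to j}^\top(x-\hat x)-\tfrac12(x-\hat x)^\top M_{i\to j}(x-\hat x)\big)$$
thus produce beliefs with means $\hat x$ and covariances $R_i,R_e$. These satisfy (C1) and (C2).

### 3. Uniqueness

Let another calibration have covariances $R_i'$. Fix a vector $a$ on cluster $(i,1)$, and a finitely supported vector $f$ on the variables in the same component of $\widetilde{\mathcal U}$. Choose a finite subtree containing $(i,1)$ and the whole of every copy $(v,g)$ on which $f$ is nonzero.

On this subtree, the product of the cluster beliefs divided by the edge beliefs is a Gaussian density, with the cluster beliefs as marginals. By (10), its precision $K'$ is the sum of the cluster terms in (9) and the precisions of the messages entering from outside. Since $f$ vanishes on the sepsets of those messages and on all outside clusters, $f^\top K'f=\langle f,\widetilde Kf\rangle$. Hence
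$$a^\top R_i'a=a^\top K'^{-1}a\ge2a^\top f-\langle f,\widetilde Kf\rangle .$$
The operator $\widetilde K$ is block diagonal over components, so the supremum over $f$ is $a^\top R_ia$. Thus $D_i=R_i'-R_i\succeq0$.

By (12), $\sum_i\mathrm{tr}(K_iD_i)=0$, which forces $B_vD_{\alpha(v)}B_v^\top=0$ for all $v$. The diagonal block of $D_i$ for a node is the same in all clusters containing it. We show in topological order that these blocks vanish.

If the blocks of the parents of $v$ vanish, so do their rows and columns in the positive semidefinite matrix $D_{\alpha(v)}$. Since $B_v$ acts on $x_v$ as a coordinate inclusion, the block of $v$ vanishes too. Therefore every $D_i$ is zero. The means already agree, so the calibration is unique.

### 4. The determinant formula

Replace $Q$ by $tQ$ for $0\le t\le1$. The $R_i,R_e$ are smooth in $t$, being blocks of $\widetilde K^{-1}$. Apply (11) with $H=\dot R$, then the derivative of (12), then (9) and cyclicity of $\tau$:
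$$\dot\Phi=-\sum_i\mathrm{tr}(K_i\dot R_i)=\sum_i\mathrm{tr}(\dot K_iR_i)=\tau\big(\dot{\widetilde K}\widetilde K^{-1}\big)=\frac d{dt}\tau(\log\widetilde K).$$
At $t=0$, $K$ is block diagonal by nodes and $\widetilde K=K\otimes I$. The count used for (12) then gives $\Phi=\log\det K=\tau(\log\widetilde K)$. So $\Phi=\tau(\log\widetilde K)$ also at $t=1$, and (14) proves the first equality in (3).

Block elimination gives $\mathrm{Det}\,\widetilde\Lambda=\mathrm{Det}\,\widetilde K/\mathrm{Det}\,\widetilde\Omega$, and similarly without tildes. Both $I-Q$ and $I-\widetilde Q$ are block unitriangular, so
$$\mathrm{Det}\,\widetilde\Lambda=\prod_v\det\mathbf V_v^{-1}=\det\Lambda .$$
This proves the second equality.

A change of coordinates replaces $\Omega$ by $G\Omega G^\top$ and $\widetilde\Omega$ by $(G\otimes I)\widetilde\Omega(G^\top\otimes I)$, for an invertible matrix $G$. Both log-determinants increase by $2\log|\det G|$, so $\Delta$ is unchanged. ∎

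## Appendix B. Bounds on the gap

We prove Theorem 1. Cutting a graph to a spanning tree and correcting for the cut edges is an established technique [13], [14]. For part (a), we use it to place the original and unrolled models inside a common subspace.

### 1. A common subspace

Write $\widetilde B=\sum_gB^{(g)}\otimes U_g$, so that $B=\sum_gB^{(g)}$. Let $\mathcal W$ be the sum of the ranges of the $B^{(g)}$. We claim that, after a suitable relabeling,
$$\dim\mathcal W\le d+r. \tag{15}$$

The ambient space has dimension $d+\nu$, which settles the case $r=\nu$.

For $r=c$, keep the original labels. Let node $u$ have $d_u$ unobserved coordinates, and let $\mathcal U_u$ have $c_u$ edges outside $T$. Then $\sum_uc_ud_u=c$. The label $g_{vu}$ depends only on which of the $1+c_u$ components of $\mathcal U_u\cap T$ contains $\alpha(v)$. It equals $1$ for the component containing $\alpha(u)$. So block column $u$ is nonzero in at most $1+c_u$ of the $B^{(g)}$, and
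$$\dim\mathcal W\le\sum_u(1+c_u)d_u=d+c .$$

For $r=hp$, choose the $s_v$ in topological order so that $s_vg_{vu}s_u^{-1}=1$ on every tree edge of $N^\circ$. After relabeling, each $B^{(g)}$ with $g\ne1$ is supported on the $hp$ rows of the hybrid nodes. Thus $\mathcal W$ lies in the sum of that coordinate space and the range of $B$. This proves (15).

### 2. Proof of part (a)

By Proposition 1, we may assume that only $\mathbf V$ changes. Put
$$F=\mathbf V^{-1/2}\mathbf V'\mathbf V^{-1/2},\qquad \mathbf V_t=\mathbf V^{1/2}F^t\mathbf V^{1/2}\quad(0\le t\le1).$$
These matrices are block diagonal. The symmetric matrix $Z=\mathbf V_t^{-1/2}\dot{\mathbf V}_t\mathbf V_t^{-1/2}$ is similar to $\log F$, so its eigenvalues lie in $[\log a,\log b]$.

At each $t$, consider the orthogonal projections
$$P=\mathbf V_t^{-1/2}BK^{-1}B^\top\mathbf V_t^{-1/2},\qquad \widetilde P=\widetilde{\mathbf V}_t^{-1/2}\widetilde B\widetilde K^{-1}\widetilde B^*\widetilde{\mathbf V}_t^{-1/2}.$$
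Let $\bar P$ be the diagonal block of $\widetilde P$ at $1\in\Gamma$. By cyclicity, $\mathrm{tr}P=\mathrm{tr}\bar P=d$. Differentiating (3) gives
$$2\dot\Delta=\mathrm{tr}\big((\bar P-P)Z\big).$$

Let $\hat P$ be the orthogonal projection onto $\mathbf V_t^{-1/2}\mathcal W$. Inclusion of ranges gives $P\preceq\hat P$ and $\widetilde P\preceq\hat P\otimes I$, hence $\bar P\preceq\hat P$. So $\hat P-P$ and $\hat P-\bar P$ are positive semidefinite, with the same trace $r'=\dim\mathcal W-d\le r$.

Both $\mathrm{tr}((\hat P-P)Z)$ and $\mathrm{tr}((\hat P-\bar P)Z)$ therefore lie in $[r'\log a,\ r'\log b]$. Their difference is $2\dot\Delta$, so $|\dot\Delta|\le\frac r2\log(b/a)$. Integrating over $t$ proves (7).

### 3. Proof of part (b)

Give each component of $\mathcal U_v\cap T$ its own copy of $x_v$. Then $T$ is a clique tree for $d+c$ coordinates, and
$$\hat\beta=\prod_i\beta_i\Big/\prod_{e\in T}\beta_e$$
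is a Gaussian density on them with marginals $\beta_i$.

For $e\notin T$, let $D_e$ be the difference between the copies of its sepset at its two ends. Both copies have law $\beta_e$ under $\hat\beta$. So $D_e$ is centered and $\mathrm{var}(D_e)\preceq4R_e$. By Fischer's determinant inequality, the density $f$ of $D=(D_e)_{e\notin T}$ satisfies
$$f(0)\ge\prod_{e\notin T}\det(2\pi\cdot4R_e)^{-1/2}=2^{-c}\prod_{e\notin T}\max\beta_e .$$

The cut edges link the copies of each $x_v$ into a tree. Passing to the coordinates given by $D$ and one copy of each $x_v$ therefore has Jacobian $\pm1$. Hence $f(0)=\int\hat\beta(\iota x)\,dx$, where $\iota$ sets every copy equal to $x_v$. Integrating (13) gives
$$e^{-\Delta}=\int\frac{\hat\beta(\iota x)}{\prod_{e\notin T}\beta_e(x)}\,dx\ge\frac{f(0)}{\prod_{e\notin T}\max\beta_e}\ge2^{-c}.$$

### 4. Optimality

Join $j$ diamonds, or $j$ crowns, at their root, and use rates $sI_p$ and $tI_p$. Then $c=r=jp$, and the gap is $jp$ times (5) or (6). Fix $s=1$ and let $t\to0$.

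For diamonds, $\Delta\to c\log2$. For crowns, $\Delta=\frac r2\log t+O(1)$, which is unbounded below. Comparing with $t=1$, for which $b/a=1/t$, shows that $r/2$ cannot be lowered in (7). ∎

## Appendix C. Parallel surfaces

### 1. Proof of Theorem 2

By a change of coordinates we may take $\Sigma=I$, and then $p=1$ by additivity. Let $\Omega_0$ be the leaf covariance at $\lambda=0$. Put $W=\mathrm{diag}(w_y)$ and $S=W^{-1/2}\Omega_0W^{-1/2}$, and define $\widetilde S$ likewise. By (3),
$$2\Delta(\lambda)=\log\det(I+S/\lambda)-\tau\big(\log(I+\widetilde S/\lambda)\big).$$
This is analytic for $\lambda>0$. For large $\lambda$ it equals
$$\sum_{n\ge1}\frac{(-1)^{n+1}}{n\lambda^n}\big(\mathrm{tr}\,S^n-\tau(\widetilde S^n)\big). \tag{16}$$
The two alternatives are mutually exclusive. Suppose that $\Delta$ is constant. Then every coefficient of (16) vanishes.

Label a walk in $N^\circ$ by multiplying $g_{vu}$ for each step from a child $v$ to a parent $u$, and $g_{vu}^{-1}$ for each step in the other direction. A *trek* goes up from a leaf to some node and then down to a leaf; either part may be empty.

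Expand $(I-Q)^{-1}$ over paths, as in the trek rule [16]. This writes $\mathrm{tr}\,S^n$ as a sum over closed sequences of $n$ treks. Each term is strictly positive, because all $\gamma_{vu}$, $\ell_v$ and $w_y$ are. The trace $\tau(\widetilde S^n)$ is the same sum restricted to sequences with label $1$. Hence every closed sequence of treks has label $1$.

Now take any closed walk in the undirected graph underlying $N^\circ$. At each visited node, insert an excursion down to a leaf and back along the same path. The label is unchanged. Between consecutive excursions there is only one original edge, so the new walk, started at one of these leaves, is a closed sequence of treks. Thus every closed walk has label $1$.

Choose a base node in each component of $N^\circ$, and let $s_v$ be the label of any walk from the base to $v$. This is well defined, and $s_vg_{vu}=s_u$ on every edge. After relabeling, $\widetilde Q=Q\otimes I$ for every model, so $\Delta=0$ by (3).

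Finally, keep only the copies $(v,s_v)$ in the originally labeled forest $\widetilde{\mathcal U}$, and discard the clusters and edges that become empty. The result is a finite forest in which each node occupies a subtree. The cluster $(\alpha(v),s_v)$ contains the chosen copies of $v$ and its parents. This is the required clique tree. ∎

### 2. Proof of Theorem 3

Statement 3 implies statement 1 by Proposition 1, with $G_v=G$. Statement 1 clearly implies statement 2. Assume statement 2. By separate changes of coordinates, we may take $\Sigma_1=\Sigma_1'=I$.

Define
$$C_j(s)=q_j(s)^{-1}\mathbf V_j(s)q_j(s)^{-\top},\qquad W_j(t)=\mathbf V_j(t)^{-1}q_j(t).$$
The functions $C_j(s)/s$ and $tW_j(t)$ are analytic at zero, with
$$C_j(s)/s=\Sigma_j+\tfrac s2S_j+O(s^2),\qquad tW_j(t)=\Sigma_j^{-1}+\tfrac t2Z_j+O(t^2), \tag{17}$$
where
$$S_j=A_j\Sigma_j+\Sigma_jA_j^\top,\qquad Z_j=A_j^\top\Sigma_j^{-1}-\Sigma_j^{-1}A_j .$$

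For $m\ge2$, take a path $\rho\to u_0\to\dots\to u_m$. Add a hybrid leaf $y$ with parents $u_0,u_m$, weights $1/2$, and parent edges of length 1 in regime 1. Attach $L$ further leaves to each $u_i$, by edges whose common length and regime may depend on $i$.

Let $C^{(i)}$ be the matrix $C_j(s)$ of these pendant edges, and choose $C^{(0)}=C_1(1)$. Let $W^{(i)}$ be the matrix $W_j(t)$ of the edge $u_{i-1}u_i$. For $i\geq1$, all these lengths and regimes are arbitrary.

Use the cycle of clusters $\{u_0,u_1\},\dots,\{u_{m-1},u_m\},\{u_m,u_0,y\}$ with singleton sepsets, and attach the other leaf families as pendant clusters. After relabeling,
$$K(z)=LC^{-1}+F(z),\qquad C=\mathrm{diag}(C^{(0)},\dots,C^{(m)}).$$
The matrix $F(z)$ is Hermitian and independent of $L$. Its diagonal blocks do not depend on $z$. Its nonzero off-diagonal blocks are $F_{i,i-1}=-W^{(i)}$, $F_{0,m}=\frac z2(C^{(0)})^{-1}$, and their adjoints.

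For large $L$, uniformly on $|z|=1$,
$$\log\det K(z)=\log\det(LC^{-1})+\sum_{n\ge1}\frac{(-1)^{n+1}}{nL^n}\mathrm{tr}\big((CF(z))^n\big).$$
A term in a trace depends on $z$ only if its sequence of indices winds around the cycle. This first happens for $n=m+1$, with $m+1$ starting points in each direction. These terms contribute $L^{-m-1}t_*\cos\varphi$, where
$$t_*=\mathrm{tr}\big(C^{(m)}W^{(m)}\cdots C^{(1)}W^{(1)}\big).$$
By (4), $2L^{m+1}\Delta\to t_*$ as $L\to\infty$. So $t_*$ is the same under $\theta$ and $\theta'$, for all lengths and regimes.

Compare Taylor coefficients using (17). Traces agree for all products of at least two pairs, where each pair is a matrix from $\{\Sigma_j,S_j\}_j$ followed by one from $\{\Sigma_j^{-1},Z_j\}_j$. Both sets contain $I$. By inserting identities, we find that traces agree for all words in the $\Sigma_j,S_j,Z_j$. These matrices are symmetric or skew-symmetric, so the words may also contain their transposes.

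We use the real form of Specht's theorem [17, Cor. 2.3]: two tuples of real square matrices are simultaneously orthogonally similar if all words in the matrices and their transposes have equal traces. It gives an orthogonal $G$ that conjugates $(\Sigma_j,S_j,Z_j)_j$ to $(\Sigma_j',S_j',Z_j')_j$. Since
$$2A_j=S_j\Sigma_j^{-1}-\Sigma_jZ_j,$$
it also conjugates $A_j$ to $A_j'$. Undoing the initial changes of coordinates gives statement 3. ∎

### 3. Proof of Theorem 4

Suppose that $\mathcal O$ is totally ordered. Order the traits so that each pattern is an initial segment, as in the classical treatment of nested missing data [18]. Let $G$ be the inverse of the lower Cholesky factor of $\Sigma$. Since $G$ is lower triangular, $G_v=G$ is an allowed change of coordinates. It fixes $Q$ and sends $\Sigma$ to $I$, so $\Delta$ is constant.

Otherwise, choose $O_1,O_2\in\mathcal O$ with traits $a\in O_1\setminus O_2$ and $b\in O_2\setminus O_1$. Give these patterns to the two leaves of the crown. Let $\Sigma$ equal $I$, except that $\Sigma_{ab}=\Sigma_{ba}=\varrho$ with $|\varrho|<1$.

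Then $\Omega(z)$ is block diagonal. The only block depending on $\varrho$ is the one for trait $a$ at $y_1$ and trait $b$ at $y_2$. By (6) with $s=t=1$, its determinant is $(9-\varrho^2\cos^2(\varphi/2))/4$. For $\varrho\ne0$, this has a strict minimum at $z=1$. Equation (4) gives $\Delta(\varrho)<\Delta(0)$. ∎

## Appendix D. Estimation error

We prove Theorem 5. All constants are independent of $\nu$ and of the cluster graph.

### 1. Curvature of the likelihood

This step is a standard likelihood argument in the spirit of [19]. The matrix $\Omega$ is a positive linear function of the $\mathbf V_v$, so it also satisfies the inequalities in (R1). Put
$$S(\eta)=\Omega(\eta_0)^{-1/2}\,\Omega(\eta)\,\Omega(\eta_0)^{-1/2}.$$
Integrating (R1) along segments shows that $S$ and $S^{-1}$ are uniformly bounded in operator norm. So are their derivatives up to order 3.

Let $\xi=\Omega(\eta_0)^{-1/2}(Y-\mathrm EY)\sim\mathcal N(0,I_\nu)$. Let the columns of $O$ be an orthonormal basis for the image of the mean space under $\Omega(\eta_0)^{-1/2}$. Generalized least squares gives
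$$\mathcal L(\eta)=\text{const}-\tfrac12\log\det S-\tfrac12\xi^\top(S^{-1}-R)\xi,$$
where $R=S^{-1}O(O^\top S^{-1}O)^{-1}O^\top S^{-1}$. The matrix $R$ has bounded rank, and it and its derivatives up to order 3 have bounded norm.

With probability tending to one, $\|\xi\|^2\le2\nu$. On this event, all derivatives of orders 1 to 3 of $\mathcal L/\nu$ are uniformly bounded, as are those of $\mathrm{KL}/\nu$.

For fixed $\eta$, the quantity
$$f(\eta)=\mathcal L(\eta)-\mathcal L(\eta_0)+\mathrm{KL}(\eta)$$
has mean $O(1)$ and variance $O(\nu)$. By the bound on first derivatives, $f/\nu\to0$ uniformly in probability. With (R2), this proves consistency of $\hat\eta_{\rm ML}$.

Second differences and the bound on third derivatives give $\nabla^2f(\eta_0)/\nu\to0$ in probability. By (R2), $\nabla^2\mathrm{KL}(\eta_0)\succeq2\kappa\nu I$. Hence there is a fixed open ball in $\Theta$, centered at $\eta_0$ and of radius $\varepsilon$, such that with probability tending to one:

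- $-\nabla^2\mathcal L\succeq\kappa\nu I$ on the ball;
- $\mathcal L(\eta_0)-\mathcal L(\eta)\ge\kappa\nu\varepsilon^2/2$ outside it.

Then $\hat\eta_{\rm ML}$ lies in the ball. Since $\Theta$ is bounded, there is a constant $\kappa'>0$ with
$$\mathcal L(\hat\eta_{\rm ML})-\mathcal L(\eta)\ge\kappa'\nu\|\eta-\hat\eta_{\rm ML}\|^2\qquad\text{for all }\eta\in\Theta. \tag{18}$$

### 2. Upper bounds

By (R1), there is a constant $M'$ such that Theorem 1(a) applies to $\eta,\eta'$ with $b=1/a=e^{M'\|\eta-\eta'\|}$. Thus $\Delta$ is $rM'$-Lipschitz.

The gap does not depend on the mean, so $\hat\eta_{\rm MFE}$ maximizes $\mathcal L+\Delta$. With $\delta=\|\hat\eta_{\rm MFE}-\hat\eta_{\rm ML}\|$, inequality (18) gives
$$\kappa'\nu\delta^2\le\mathcal L(\hat\eta_{\rm ML})-\mathcal L(\hat\eta_{\rm MFE})\le\Delta(\hat\eta_{\rm MFE})-\Delta(\hat\eta_{\rm ML})\le rM'\delta .$$
Both upper bounds follow.

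### 3. Lower bounds

Join $r$ crowns at their root. Attach the remaining $\nu-2r$ leaves directly to the root by unit-length edges, split as evenly as possible between the rates $s$ and $t$. Give each such leaf its own cluster. The resulting cluster graph has the prescribed value of $r$.

Take $\eta=(\log s,\log t)\in[-1,1]^2$ and $\eta_0=0$. Condition (R1) is immediate. For each $j\in\{1,2\}$, at least $\lfloor\nu/4\rfloor$ independent leaves each contribute
$$\tfrac12(e^{-\eta_j}-1+\eta_j)\ge\eta_j^2/(4e)$$
to $\mathrm{KL}(\eta)$. So (R2) holds.

By (6), $\Delta=r\log\big(4\chi/(1+\chi)^2\big)$. Its derivative in $\chi$ is $r(1-\chi)/(\chi(1+\chi))>0$, and $\partial\chi/\partial\eta_2>0$. By compactness, $\|\nabla\Delta\|\ge c_0r$ on $\Theta$ for some $c_0>0$.

If $\hat\eta_{\rm MFE}$ is interior, then $\nabla\mathcal L=-\nabla\Delta$ there, whereas $\nabla\mathcal L(\hat\eta_{\rm ML})=0$. The Hessian of $\mathcal L$ is uniformly $O(\nu)$, so $\delta\ge c_1r/\nu$ for some $c_1>0$. If $\hat\eta_{\rm MFE}$ is on the boundary, consistency of $\hat\eta_{\rm ML}$ gives $\delta\ge1/2\ge r/\nu$ with probability tending to one. In both cases, (18) gives the matching lower bound on the loss of likelihood. ∎
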